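\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The critical Sobolev exponent for stochastic approximation]
{The critical Sobolev exponent for differential inclusion limits of stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic approximation with a discontinuous drift and absolutely continuous noise is known to track the Filippov inclusion. We determine when more can be said for a bounded drift $h\in W^{1,p}_{\rm loc}(\R^d)$, $d\ge2$, in terms of its precise representative $h^*$. Suppose that the Robbins--Monro stepsizes $a(n)$ are nonincreasing, and that the noise has bounded conditional variance and a conditional density $O(a(n)^{-\kappa d})$. For $p>d-1/(1+\kappa)$, the limit curves of the iterates solve $\dot x\in[0,1]\,h^*(x)$. Examples with $a(n)=1/(n+1)$ and Gaussian noise of amplitude $a(n)^\kappa$ show that the exponent is sharp, and that the interval $[0,1]$ is sharp for $p\le d$. Below the critical exponent the iterates can, with positive probability, run backwards along a closed orbit of $h^*$. For $\kappa>0$ the inclusion then fails even for divergence free drifts and for gradient drifts. The critical case is also settled.
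\end{abstract}

\maketitle

\section{Introduction}

When the drift $h$ of a stochastic approximation scheme is discontinuous, the limiting dynamics is obtained by enlarging $h(x)$ to a convex set of nearby values \cite{BHS,NY}. Borkar and Shah \cite{BS} showed that if the noise has a density, the values taken on Lebesgue-null sets may be left out. This gives the Filippov inclusion. It is natural to ask whether the noise also hides sets of positive but very small measure. The best one could hope for is that the limiting velocity at a Lebesgue point $x$ of $h$ is the Lebesgue value $h^*(x)$. Sobolev drifts are the natural test, because their Filippov sets can be large everywhere while their non-Lebesgue points are few.

We answer this question for bounded drifts of class $W^{1,p}$ in dimension $d\ge2$, with nonincreasing stepsizes $a(n)$ and noise that is spread out on a scale $a(n)^\kappa$, $\kappa\ge0$. There are two parts. First, for $p>d-1/(1+\kappa)$ the iterates move in the direction of $h^*$, though possibly more slowly. This yields an inclusion whose values are line segments, and a corresponding restriction on the limiting empirical measures. Second, we construct examples with $a(n)=1/(n+1)$ and Gaussian noise which show that this is as far as one can go. For $p\le d$, every slowdown factor occurs with positive probability for some drift. Below the critical exponent the direction is lost as well. Since $\kappa$ may be large, absolute continuity of the noise alone does not determine the direction for any $p<d$.

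Section 2 fixes the setting and reviews earlier work and some facts on Sobolev functions. The results and their proofs are in Section 3.

\section{Stochastic approximation and Sobolev drifts: preliminaries}

Let $d\ge2$ and let $h:\R^d\to\R^d$ be bounded and Borel. We consider the Robbins--Monro iteration \cite{RM}
\begin{equation}\label{RM}
x(n+1)=x(n)+a(n)\big(h(x(n))+M(n+1)\big),\quad n\ge0.
\end{equation}
With $\F_n:=\sigma(x(0),M(1),\dots,M(n))$, the stepsizes and the noise are to satisfy
\begin{gather}
1\ge a(0)\ge a(1)\ge\cdots>0,\qquad \sum_na(n)=\infty,\qquad\sum_na(n)^2<\infty,\label{step}\\
E[M(n+1)|\F_n]=0,\qquad E\big[|M(n+1)|^2\big|\F_n\big]\le K\label{noise}
\end{gather}
for a constant $K$. In particular $\sum_na(n)M(n+1)$ converges a.s. One consequence is that the iterates are a.s.\ bounded if $h$ has compact support, as it will in our examples.

Put $t(n):=\sum_{m<n}a(m)$. Let $\bar x(\cdot)$ be the piecewise linear curve with $\bar x(t(n))=x(n)$, taken constant for $t\le0$. A \emph{limit curve} is a locally uniform limit $X:\R\to\R^d$ of $\bar x(s_k+\cdot)$ for some $s_k\to\infty$. Almost surely, all limit curves are Lipschitz with constant $\sup|h|$. For bounded iterates the translates of $\bar x$ are relatively compact, so they approach the solution set of an inclusion as soon as every limit curve solves it.

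Write $B(x,r)$ for the open ball. The Filippov map of $h$ is
$$F_h(x):=\bigcap_{r>0}\ \bigcap_{A\ \text{null}}\overline{\rm co}\,h\big(B(x,r)\setminus A\big).$$
For bounded iterates and noise with bounded fourth moments, it is shown in \cite{BS}, with the help of a lemma from \cite{BOQ}, that the limit curves solve $\dot X\in F_h(X)$. The hypothesis, called $(\dagger)$ there, is that $(x(n),M(n+1))$ has an absolutely continuous law for each $n$. That paper also studies, following \cite{BR}, the limit points $\mu^*(dx\,dz)$ of the empirical measures
\begin{equation}\label{emp}
\frac1{t(n)}\sum_{m<n}a(m)\,\delta_{(x(m),\,h(x(m)))},
\end{equation}
and interprets $\mu^*(dz|x)$ as a stationary relaxed control with values in $F_h(x)$.

There is related work in several directions. Stochastic gradient descent with a discontinuity across a manifold is studied in \cite{Borkar}. For scalar diffusions with a bounded drift of one sign, \cite{FMP} shows that vanishing noise can select the classical solution among many Filippov solutions. On the negative side, \cite{DD,RZ} construct Lipschitz functions on which the noiseless subgradient method behaves pathologically. For the equation $\dot x=h(x)$ itself, a bounded divergence free Sobolev field has a unique measure preserving flow \cite{DL}. Its trajectories are unique for a.e.\ initial point if $p>d$ \cite{CC}, and need not be if $p<d$ \cite{BCD}. These theorems concern almost every trajectory, whereas the iterates may concentrate on a null set. We know of no earlier result on (\ref{RM}) that exploits Sobolev regularity with $p\le d$.

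For a locally integrable $u$, let $u_B$ be its mean over a ball $B$. A point $x$ is a \emph{Lebesgue point} of $u$ if the mean of $|u-c|$ over $B(x,r)$ tends to $0$ with $r$ for some $c$. We set $u^*(x):=c$ at such points and $u^*(x):=0$ at all others. Let $\Ha^1$ be one dimensional Hausdorff measure. We use the following standard facts \cite{EG,FZ}. In the first two, $u\in W^{1,p}_{\rm loc}(\R^d)$, $1\le p<d$, and $\En(B):=\int_B|Du|^p$.

\begin{enumerate}
\item[(S1)] With $q:=dp/(d-p)$, every ball satisfies $\|u-u_B\|_{L^q(B)}\le C_0\En(B)^{1/p}$. Hence the mean of $|u-u_B|$ over a ball $B$ of radius $r$ is at most $C(r^{p-d}\En(B))^{1/p}$.
\item[(S2)] For $\Ha^1$-a.e.\ $x$, $\En(B(x,r))=o(r)$ as $r\downarrow0$. If $p>d-1$, or if $(d,p)=(2,1)$, then $\Ha^1$-a.e.\ point is a Lebesgue point of $u$.
\item[(S3)] For $k\ge2$ there are smooth functions $\R^k\to[0,1]$, equal to $1$ near a given point, with arbitrarily small support and arbitrarily small $W^{1,k}(\R^k)$ norm.
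\end{enumerate}

\section{Main results}

Conditions (\ref{step}) and (\ref{noise}) are in force from now on. For $\kappa\ge0$ we use the following quantitative form of $(\dagger)$.\\

\noindent$(\dagger_\kappa)$ The conditional law of $M(n+1)$ given $\F_n$ has a density bounded by $Ka(n)^{-\kappa d}$.\\

Below, $\{\xi(n)\}$ denotes i.i.d.\ standard Gaussian vectors, independent of $x(0)$. The model case of $(\dagger_\kappa)$ is $M(n+1)=a(n)^\kappa\xi(n+1)$, and $\kappa=0$ is the usual noise of fixed variance. Put
$$p_\kappa:=d-\frac1{1+\kappa}.$$
We call $p\in[1,\infty)$ \emph{admissible} if $p>p_\kappa$, or if $p=p_\kappa$ and at least one of $\kappa>0$, $d=2$ holds. In the model case with $a(n)=1/(n+1)$, the picture for bounded drifts in $W^{1,p}_{\rm loc}$ is as follows.

\begin{enumerate}
\item For $p>d$ the limit curves solve $\dot X=h^*(X)$. This is classical, since $h^*$ is continuous and the iterates $x(n)$, $n\ge1$, avoid any given null set.
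\item For admissible $p\le d$ they solve $\dot X\in[0,1]\,h^*(X)$ (Theorem \ref{segment}), and every factor in $[0,1]$ occurs (Theorem \ref{stations}(i)).
\item For all other $p$, a limit curve consisting of Lebesgue points can solve $\dot X=-h^*(X)\ne0$ (Theorem \ref{stones} for $\kappa>0$, Theorem \ref{stations}(ii) for $\kappa=0$).
\end{enumerate}

\subsection{The limiting inclusion}

We allow the drift to jump between finitely many Sobolev fields. Let $D_1,\dots,D_N$ be a Borel partition of $\R^d$, and let $h=h_i$ on $D_i$, where each $h_i\in W^{1,p}_{\rm loc}(\R^d;\R^d)$ is bounded and Borel. Let $I(x)$ be the set of $i$ such that $D_i$ meets every neighborhood of $x$ in positive measure, and define
$$H(x):={\rm co}\big(\{0\}\cup\{h_i^*(x):i\in I(x)\}\big).$$
For $N=1$ this is the segment $[0,1]\,h^*(x)$.

\begin{theorem}\label{segment}
Suppose that $(\dagger_\kappa)$ holds and $p$ is admissible. Then, almost surely, every limit curve satisfies $\dot X(t)\in H(X(t))$ for a.e.\ $t$.
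\end{theorem}

Lowering $p$ if necessary, we assume $p<d$. Admissibility gives $d-p\le1/(1+\kappa)$, and either $p>d-1$ or $(d,p)=(2,1)$. Let $\bh:=(h_1,\dots,h_N)$, let $\Lambda\ge1$ bound $|\bh|$, and put $\En(B):=\int_B|D\bh|^p$. Let $Z$ be a Borel set with $\Ha^1(Z)=0$ outside which both conclusions of (S2) hold for $\bh$.

The idea is that near a point $x_0\notin Z$, the places where the scheme sees a value far from $\bh^*(x_0)$ can be covered by balls of small total diameter. Such balls can hold the iterates for a long time, but they cannot carry them far. The covering comes from the next lemma, a local form of the usual comparison between capacity and Hausdorff content \cite{FZ,HK}.

\begin{lemma}\label{cover}
Let $x_0\notin Z$ and $\epsilon,\eta\in(0,1)$. For all small $R>0$ there is a Borel measure $\nu_R$, of total mass $o(R)$ as $R\downarrow0$, such that for every $y\in B(x_0,R)$ and $r\in(0,R]$ at least one of the following holds:
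\begin{enumerate}
\item[(a)] $\En(B(y,r))\le\eta r$ and $|\bh_{B(y,r)}-\bh^*(x_0)|\le\epsilon$;
\item[(b)] $\nu_R(B(y,r'))\ge r'$ for some $r'\in[r,R]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_R$ be the restriction of $\eta^{-1}|D\bh|^p\,dx$ to $B(x_0,2R)$. Its mass is $o(R)$. If (b) fails, then $\En(B(y,r'))\le\eta r'$ for all $r'\in[r,R]$, which includes the first half of (a). Put $u:=|\bh-\bh^*(x_0)|$. Since $x_0$ is a Lebesgue point, $u_{B(y,R)}\le2^du_{B(x_0,2R)}\to0$ as $R\downarrow0$, uniformly in $y$.

Suppose that $p>d-1$. Apply (S1) to the balls centered at $y$ with radii $R,R/2,R/4,\dots$, down to $r$. Summing a geometric series gives
$$|\bh_{B(y,r)}-\bh_{B(y,R)}|\le C(\eta R^{p-d+1})^{1/p}.$$
So (a) holds when $R$ is small.

If $(d,p)=(2,1)$, we enlarge $\nu_R$. By the coarea formula there is $c\in(\epsilon/4,\epsilon/2)$ such that $A:=\{u>c\}$ has perimeter at most $4\En(B(x_0,2R))/\epsilon=o(R)$ in $B(x_0,2R)$. Suppose that the second half of (a) fails. Then $u_{B(y,r)}>\epsilon$, and since $u\le2\Lambda$, the set $A$ fills more than the fraction $\vartheta:=\epsilon/(4\Lambda)$ of $B(y,r)$. For small $R$ it fills less than this fraction of $B(y,R)$. So the fraction equals $\vartheta$ at some radius $r'\in[r,R]$. By the relative isoperimetric inequality, the perimeter of $A$ in $B(y,r')$ is at least $c_1\sqrt\vartheta\,r'$, with $c_1>0$ an absolute constant. Add to $\nu_R$ the perimeter measure of $A$ in $B(x_0,2R)$, divided by $c_1\sqrt\vartheta$. Then (b) holds.
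\end{proof}

\begin{proof}[Proof of Theorem \ref{segment}]
Put $\hat x(n):=x(n)+a(n)h(x(n))$. Then $x(n+1)=\hat x(n)+a(n)M(n+1)$ and
\begin{equation}\label{hat}
\hat x(n+1)=\hat x(n)+a(n+1)h(x(n+1))+a(n)M(n+1).
\end{equation}
Fix $\epsilon\in\{1/2,1/3,\dots\}$.

\emph{Step 1: averaging in one step.} Choose $L\ge1$ with $2\Lambda K/L^2\le\epsilon/2$. For $\eta\in(0,1)$ define
$$B_n:=B(\hat x(n),La(n)),\qquad Y_{n+1}:=|\bh(x(n+1))-\bh_{B_n}|\,1\{\En(B_n)\le\eta La(n)\}.$$
The conditional density of $x(n+1)$ is at most $Ka(n)^{-(1+\kappa)d}$. By (S1) and the inequality $d/(d-p)\ge(1+\kappa)d$,
$$E\big[Y_{n+1}^q1\{x(n+1)\in B_n\}\big|\F_n\big]\le KC_0^q\,a(n)^{-(1+\kappa)d}\big(\eta La(n)\big)^{\frac d{d-p}}\le KC_0^q(\eta L)^{\frac d{d-p}}.$$
Choose $\eta$ so that the right side is at most $(\epsilon/2)^q$. Since $Y_{n+1}\le2\Lambda$ and $P(x(n+1)\notin B_n|\F_n)\le K/L^2$, we get $E[Y_{n+1}|\F_n]\le\epsilon$. By (\ref{step}), the series $\sum_na(n+1)(Y_{n+1}-E[Y_{n+1}|\F_n])$ converges a.s.

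\emph{Step 2: blocks.} Fix an integer $\ell\ge4K/\epsilon^2$. Block $j$ consists of the indices $j\ell\le n<(j+1)\ell$. Let
$$W_j:=\max_{j\ell\le n<(j+1)\ell}\Big|\sum_{m=j\ell}^na(m)M(m+1)\Big|.$$
Doob's inequality gives $E[W_j^2|\F_{j\ell}]\le4K\ell a(j\ell)^2$. Therefore $\sum_j(W_j-E[W_j|\F_{j\ell}])$ converges a.s. As the stepsizes are nonincreasing, for $j\ge1$ we also have
$$E[W_j|\F_{j\ell}]\le\epsilon\ell a(j\ell)\le\epsilon\big(t(j\ell)-t((j-1)\ell)\big).$$

Fix a sample point at which these two series converge for every $\epsilon$, and at which $\sum a(n)M(n+1)$ converges. The sets $\{x\in D_i:i\notin I(x)\}$ are null, so we may also assume that no $x(n)$, $n\ge1$, lies in one of them. The rest of the proof is deterministic.

Let $X=\lim_k\bar x(s_k+\cdot)$ be a limit curve. By the area formula, $\dot X=0\in H(X)$ a.e.\ on $X^{-1}(Z)$. It remains to consider a time $t_0$ at which $X$ is differentiable and $x_0:=X(t_0)\notin Z$. Let $T>0$ be so small that Lemma \ref{cover} applies with $R:=(\Lambda+1)T$, and that $I(y)\subset I(x_0)$ for $y\in B(x_0,R)$. For each $k$ choose a window of blocks $j_1\le j<j_2$ with $t(j_1\ell)-s_k\to t_0$ and $t(j_2\ell)-s_k\to t_0+T$. As $k\to\infty$, sums over this window satisfy
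\begin{equation}\label{sums}
\sum_na(n+1)\to T,\qquad\sum_na(n+1)Y_{n+1}\le\epsilon T+o(1),\qquad\sum_jW_j\le\epsilon T+o(1).
\end{equation}
The terms are nonnegative, so the upper bounds hold for any subfamily, however it is selected. For large $k$, every $n$ in the window has $\hat x(n),x(n+1)\in B(x_0,R)$ and $La(n)\le R$.

\emph{Step 3: covering.} Call an index $n$ in the window \emph{good} if $B_n$ satisfies (a) of Lemma \ref{cover}, and \emph{bad} otherwise. For good $n$,
\begin{equation}\label{good}
\dist\big(h(x(n+1)),H(x_0)\big)\le|\bh(x(n+1))-\bh^*(x_0)|\le Y_{n+1}+\epsilon.
\end{equation}
For bad $n$, (b) gives a ball centered at $\hat x(n)$, of radius at least $a(n)$, whose $\nu_R$-measure is at least its radius. From these finitely many balls select disjoint ones $B(y_i,\rho_i)$ greedily, in order of decreasing radius. Then $\sum_i\rho_i\le\nu_R(\R^d)$, and each bad $n$ has an $i$ with
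$$|\hat x(n)-y_i|\le2\rho_i,\qquad a(n)\le\rho_i.$$
In every block that contains a bad index, choose one such index and label the block by its $i$. If block $j$ has label $i$, then $a((j+1)\ell)\le\rho_i$. By (\ref{hat}), the set $\{\hat x(n):j\ell\le n\le(j+1)\ell\}$ then has diameter at most
$$d_j:=\Lambda\ell a(j\ell)+2W_j\le\Lambda\ell\rho_i+\Lambda\ell\big(a(j\ell)-a((j+1)\ell)\big)+2W_j.$$

\emph{Step 4: erasing loops.} Go through the blocks of the window in order. Keep an unlabeled block. On reaching a block $j$ with label $i$, let $j'\ge j$ be the last block of the window with that label, erase the blocks $j,\dots,j'$, and continue from $j'+1$. The net displacement of $\hat x$ over this erased stretch is at most $4\rho_i+d_j+d_{j'}$. Each label starts at most one stretch. So the erased stretches contribute a total displacement of at most
$$(4+2\Lambda\ell)\,\nu_R(\R^d)+2\Lambda\ell a(j_1\ell)+4\sum_{j\ \rm erased}W_j.$$
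All indices in kept blocks are good. The set $H(x_0)$ is convex and contains $0$. Hence, by (\ref{hat}), (\ref{sums}) and (\ref{good}), the kept blocks contribute a vector whose distance from $TH(x_0)$ is at most $2\epsilon T+\sum_{j\ \rm kept}W_j+o(1)$. Adding the two contributions and letting $k\to\infty$, we obtain
$$\dist\big(X(t_0+T)-X(t_0),\,TH(x_0)\big)\le6\epsilon T+(4+2\Lambda\ell)\,\nu_R(\R^d).$$
Divide by $T$ and let $T\downarrow0$. This gives $\dist(\dot X(t_0),H(x_0))\le6\epsilon$. Finally let $\epsilon\downarrow0$.
\end{proof}

\begin{remark}
For $p\le d$ the Filippov inclusion typically bounds only the speed. Consider the complete metric space of $h\in W^{1,p}(\R^d;\R^d)$ with $|h|\le1$. Given a ball $B$ and a neighborhood $V$ of a vector $v$ with $|v|\le1$, the set of $h$ for which $B\cap h^{-1}(V)$ has positive measure is open. It is also dense: replace $h$ by $h+\chi(v-h)$, with $\chi$ as in (S3). By Baire's theorem, for generic $h$ the set $F_h(x)$ is the whole closed unit ball for every $x$. When $p$ is admissible, Theorem \ref{segment} replaces this ball by a segment.
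\end{remark}

\subsection{Consequences for empirical measures}

For a limit point $\mu^*$ of (\ref{emp}), let $b(x):=\int z\,\mu^*(dz|x)$ be the mean of the associated relaxed control.

\begin{corollary}\label{measures}
In the setting of Theorem \ref{segment}, suppose that the iterates are a.s.\ bounded. Then the following hold almost surely.
\begin{enumerate}
\item For every limit point $\mu^*$, we have $b(x)\in H(x)$ $\mu^*$-a.e.
\item Suppose that $N=1$ and $h=-\nabla f$ a.e., with $f$ Lipschitz. Then $f$ is nonincreasing along every limit curve, and $b=0$ $\mu^*$-a.e.\ for every limit point $\mu^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mu^*$ be the limit along $n_k$, and put $T_k:=t(n_k)$. Along a subsequence, the measures $T_k^{-1}\int_0^{T_k}\delta_{\bar x(s+\cdot)}\,ds$ converge to the law of a stationary process $X$ whose paths are limit curves. The law of $X(0)$ is the first marginal of $\mu^*$. By Theorem \ref{segment}, Fubini's theorem and stationarity, $\dot X(0)$ exists and lies in $H(X(0))$ with probability one.

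Let $z(s):=h(x(n))$ on $[t(n),t(n+1))$. Since the noise series converges, for continuous $\varphi:\R^d\to\R^d$ and $\delta>0$ we have
$$\frac1\delta E\langle\varphi(X(0)),X(\delta)-X(0)\rangle=\lim_k\frac1{T_k}\int_0^{T_k}\frac1\delta\int_s^{s+\delta}\langle\varphi(\bar x(s)),z(s')\rangle\,ds'\,ds.$$
Letting $\delta\downarrow0$ gives $E\langle\varphi(X(0)),\dot X(0)\rangle=\int\langle\varphi(x),z\rangle\,d\mu^*$. Thus $b(X(0))=E[\dot X(0)|X(0)]$, and the first claim follows by convexity.

A Lipschitz function is differentiable at each Lebesgue point of its gradient, with derivative the Lebesgue value. Along a limit curve, at a.e.\ time, either $\dot X=0$, or $X$ is such a point and $\dot X=-\lambda\nabla f(X)$ with $\lambda\in(0,1]$. In both cases $\frac d{dt}f(X)\le-|\dot X|^2$. For the stationary process, taking expectations gives $\dot X(0)=0$. Hence $b=0$.
\end{proof}

The identity $b=0$ is known as oscillation compensation. It is proved in \cite{BPR,BR} for path differentiable $f$. Here Sobolev regularity and $(\dagger_\kappa)$ take the place of that hypothesis.

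\subsection{Sharpness of the exponent for vanishing noise}

For $\kappa>0$ and $p<p_\kappa$, a perturbation of the drift that is small in $W^{1,p}$ can impose an arbitrary smooth periodic motion along a simple closed curve. As in \cite{RZ}, the field is built around a prescribed sequence of iterates. Here it must also absorb the noise, and the Sobolev norm needed for this determines the exponent.

\begin{theorem}\label{stones}
Let $\kappa>0$, $1\le p<p_\kappa$, $a(n)=1/(n+1)$ and $M(n+1)=a(n)^\kappa\xi(n+1)$. Let $g$ be a smooth compactly supported vector field, let $\gamma:\R/P\mathbb Z\to\R^d$ be a smooth embedding with image $\Gamma$, and let $\delta>0$. There is a bounded compactly supported vector field $u$, smooth off $\Gamma$, such that:
\begin{enumerate}
\item $\|u\|_{W^{1,p}}<\delta$;
\item every point of $\Gamma$ is a Lebesgue point of $h:=g+u$, and $h^*=g$ on $\Gamma$;
\item for every law of $x(0)$, $|\bar x(t)-\gamma(t)|\to0$ with positive probability.
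\end{enumerate}
One can choose $u$ to be divergence free. One can instead choose it to be the gradient of a Lipschitz function.
\end{theorem}

\begin{proof}
Constants $c,C>0$ are independent of $n$ and of an integer $n_0$, which is taken large. Choose a smooth unit normal field $\mathbf n$ along $\gamma$. (If $d=2$, rotate the unit tangent. If $d\ge3$, project a fixed vector that is parallel to no tangent onto the normal spaces, and normalize.) For $n\ge n_0$ put
$$y(n):=\gamma(t(n))+e^{-t(n)/2}\,\mathbf n(t(n)),\qquad r_n:=n^{-1-\kappa}\log n.$$
The map $(t,s)\mapsto\gamma(t)+s\mathbf n(t)$ is bi-Lipschitz on $(\R/P\mathbb Z)\times[0,s_0]$ for small $s_0$, and $t(n)=\log n+O(1)$. It follows that
\begin{equation}\label{sep}
\dist(y(n),\Gamma)\ge cn^{-1/2},\qquad|y(n)-y(m)|\ge c/m\quad(n>m\ge n_0).
\end{equation}
For the second bound, compare the $t$-coordinates if $t(n)-t(m)\le P/2$, and the $s$-coordinates otherwise. Since $nr_n\to0$, the balls $B(y(n),2r_n)$ are disjoint, miss $\Gamma$, and accumulate only on $\Gamma$.

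Let $Q_n:={\rm diag}(d,0,\dots,0)$ for even $n$ and $Q_n:={\rm diag}(0,\dots,0,d)$ for odd $n$. Then $Q_nQ_{n-1}=0$, and the matrix $A_n:=(Q_n-{\rm Id})/a(n)$ is symmetric with trace zero. The vectors
$$v_n:=\frac{y(n+1)-y(n)}{a(n)}-g(y(n))$$
are bounded. Write $z:=x-y(n)$ and $\chi_n(x):=\chi(z/r_n)$, where $\chi$ is smooth, equals $1$ on a neighborhood of the closed unit ball, and is supported in $B(0,2)$. In the gradient case put
$$u_n:=\nabla\Big[\chi_n\Big(\langle v_n,z\rangle+\tfrac12\langle A_nz,z\rangle\Big)\Big].$$
In the divergence free case put
$$(u_n)_i:=\sum_j\partial_j\big[\chi_n(V_iz_j-V_jz_i)\big],\qquad V:=\frac{v_n}{d-1}+\frac{A_nz}d;$$
the divergence vanishes by antisymmetry. In both cases differentiation gives
$$u_n=v_n+A_nz\ \text{ for }|z|\le r_n,\qquad|u_n|\le C,\qquad|Du_n|\le C/r_n.$$

Let $u:=\sum_{n\ge n_0}u_n$. The supports are disjoint, so $u$ is bounded and
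$$\|u\|_{W^{1,p}}^p\le C\sum_{n\ge n_0}r_n^{d-p}.$$
This series converges because $(1+\kappa)(d-p)>1$. Thus $\sum u_n$ converges in $W^{1,p}$, its sum has the chosen structure, and (1) holds for large $n_0$. If $x\in\Gamma$, then by (\ref{sep}) the ball $B(x,\rho)$ meets the support of $u_n$ only if $n\ge c\rho^{-2}$. These supports have total volume at most $C\sum_{n\ge c\rho^{-2}}r_n^d=o(\rho^{2d-2})$, which is $o(\rho^d)$. This proves (2).

For (3), let $e(n):=x(n)-y(n)$. Whenever $|e(n)|\le r_n$,
$$e(n+1)=Q_ne(n)+\zeta(n+1),\qquad\zeta(n+1):=a(n)\big(g(x(n))-g(y(n))+M(n+1)\big).$$
Put $\zeta(n_0):=e(n_0)$, and consider the event
\begin{equation}\label{event}
|e(n_0)|\le\frac{r_{n_0}}{8d},\qquad a(n)|M(n+1)|\le\frac{r_n}{16d}\quad\text{for all }n\ge n_0.
\end{equation}
It has positive probability. Indeed, the law of $x(n_0)$ has full support, and the events $\{|\xi(n+1)|>(\log n)/(16d)\}$, $n\ge n_0$, are independent of each other and of $x(n_0)$, with summable probabilities less than one.

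Take $n_0$ so large that $a(n){\rm Lip}(g)\le1/(16d)$ and $r_n\le r_{n-1}\le2r_{n+1}$ for $n\ge n_0$. On (\ref{event}), suppose that $|e(m)|\le r_m$ for $n_0\le m\le n$. Then $|\zeta(m)|\le r_{m-1}/(8d)$ for $n_0\le m\le n+1$. Since $Q_nQ_{n-1}=0$,
$$|e(n+1)|=|Q_n\zeta(n)+\zeta(n+1)|\le r_{n-1}/4\le r_{n+1}.$$
By induction $|e(n)|\le r_n$ for all $n\ge n_0$, which gives (3).
\end{proof}

Taking $g=-\dot\gamma$ on $\Gamma$ makes the iterates run backwards along a closed orbit of $h^*$. Taking $g=0$ and $u$ divergence free shows that Theorem \ref{segment} fails below $p_\kappa$ even for drifts covered by \cite{DL}. Taking $g=0$ and $u$ a gradient gives $b=\dot\gamma\ne0$ on $\Gamma$, since $h(x(n))-\dot\gamma(t(n))\to0$ on (\ref{event}). So for $\kappa>0$ the exponent in Corollary \ref{measures}(2) is sharp too.

\subsection{Sharpness of the segment and the endpoint \texorpdfstring{$p=d-1$}{p=d-1}}

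The remaining examples work for all stepsizes satisfying (\ref{step}), and they include noise of fixed variance. Let $\Gamma$ now be the unit circle in the $(x_1,x_2)$-plane, and let $Jx:=(-x_2,x_1,0,\dots,0)$.

\begin{theorem}\label{stations}
Let $M(n+1)=\sigma(n)\xi(n+1)$ with deterministic $\sigma(n)\in(0,1]$. Suppose that either
\begin{enumerate}
\item[(i)] $p=d$ and $\lambda\in[0,1]$, or
\item[(ii)] $d\ge3$, $p=d-1$ and $\lambda\in\R$.
\end{enumerate}
There is a bounded compactly supported $h\in W^{1,p}$, continuous off $\Gamma$, with the following properties. Every $x\in\Gamma$ is a Lebesgue point of $h$, with $h^*(x)=Jx$. For every law of $x(0)$, with positive probability all limit curves lie in $\Gamma$ and solve $\dot X=\lambda h^*(X)$.
\end{theorem}

As $h$ has compact support, it also serves for every smaller $p$.

\begin{proof}
Near $\Gamma$ use coordinates $(\theta,w)$, where $x_1+ix_2=(1+s)e^{i\theta}$, $x'':=(x_3,\dots,x_d)$ and $w:=(s,x'')\in\R^{d-1}$. For $k\ge3$ let $w_k:=(2^{-k},0)$, and let $\Gamma_k$ be the circle $\{w=w_k\}$. We give $\Gamma_k$ a mean angular speed close to $\lambda$. We then hold the iterates near $\Gamma_k$ until the remaining noise is small enough for them to follow $\Gamma_{k+1}$.

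\emph{Step 1: the angular speed.} We construct smooth functions $u_k:\R^d\to\R$ supported in the disjoint sets $\{|w-w_k|\le4^{-k}\}$, with $|u_k|\le1+|\lambda|$ and $\|u_k\|_{W^{1,p}}\le2^{-k}$. We also construct smooth $2\pi$-periodic functions $\Theta_k$ with $|\Theta_k|\le2\pi/k$, such that on $\Gamma_k$
\begin{equation}\label{corrector}
\big|(1+u_k)(1+\Theta_k'(\theta))-\lambda\big|<2/k.
\end{equation}

In case (ii), apply (S3) in $\R^{d-1}$ at the point $w_k$ to get $\chi_k(w)$. Put $u_k:=(\lambda-1)\chi_k$ and $\Theta_k:=0$.

In case (i), apply (S3) in $\R^d$ at $k$ equally spaced points of $\Gamma_k$. This gives a function $\chi_k$ with values in $[0,1]$ and with the required support and norm, which equals $1$ near these points and is invariant under the rotation by $2\pi/k$. Let $\lambda_k:=\max(\lambda,1/k)$. As $c$ goes from $0$ to $1$, the integral $\int_0^{2\pi}(1-c\chi_k(\theta,w_k))^{-1}d\theta$ increases continuously from $2\pi$ to $\infty$. Choose $c\in[0,1)$ for which it equals $2\pi/\lambda_k$, and put
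$$u_k:=-c\chi_k,\qquad\Theta_k(\theta):=\int_0^\theta\frac{\lambda_k\,d\theta'}{1+u_k(\theta',w_k)}-\theta.$$
Both terms of $\Theta_k$ are increasing, and they gain $2\pi/k$ over each interval of that length. So $|\Theta_k|\le2\pi/k$. The product in (\ref{corrector}) equals $\lambda_k$.

In either case, choose a decreasing sequence $\rho_k\in(0,4^{-k-1}]$ such that (\ref{corrector}) holds on $\{|w-w_k|\le4\rho_k\}$. Put $\delta_k:=\rho_{k+1}/8$ and $u:=\sum_ku_k$.

\emph{Step 2: the drift.} Let $S_k:=[2^{-k}-\rho_k,2^{-k}+\rho_k]$, let $G_k$ be the gap between $S_{k+1}$ and $S_k$, and let $\Delta(s)$ be the distance from $s$ to $(-\infty,0]\cup\bigcup_kS_k$. Fix $\beta\in(1-1/d,1)$ and put $\psi:=\Delta^\beta+\psi_0$. Here $\psi_0:\R\to[0,1]$ is Lipschitz, vanishes exactly on $(-\infty,0]$, and will be specified below. Since $(1-\beta)d<1$ and $G_k$ has length at most $2^{-k}$, we have $\psi\in W^{1,d}_{\rm loc}(\R)$. Let $h$ be the vector field
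$$\dot\theta=1+u,\qquad\dot s=-\psi(s),\qquad\dot x''=-x'',$$
multiplied by a fixed smooth cutoff that equals $1$ on $\{|w|\le1/2\}$ and is supported in $\{|w|<3/4\}$.

Then $h\in W^{1,p}$, $h$ is continuous off $\Gamma$, and $|h|\le\Lambda$ for a constant $\Lambda$ that does not depend on $\psi_0$. For $x\in\Gamma$, the set $\{u\ne0\}\cap B(x,r)$ has volume $O(r\cdot r^{2(d-1)})=o(r^d)$. Also $\psi$ is continuous with $\psi(0)=0$. So $x$ is a Lebesgue point and $h^*(x)=Jx$.

For a smooth $\varphi$ with bounded first and second derivatives, put
$$R_\varphi(n,m):=\varphi(x(m))-\varphi(x(n))-\sum_{j=n}^{m-1}a(j)D\varphi(x(j))h(x(j)).$$
By Taylor's formula, this is $\sum_ja(j)D\varphi(x(j))M(j+1)$ plus a remainder bounded by a constant times $\sum_ja(j)^2(\Lambda^2+|M(j+1)|^2)$. The inequalities of Doob and Markov give, for $\delta\in(0,1)$,
$$P\Big(\sup_{m>n\ge n'}|R_\varphi(n,m)|>\delta\,\Big|\,\F_{n'}\Big)\le C_\varphi\,\delta^{-2}\sum_{j\ge n'}a(j)^2,$$
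where $C_\varphi$ does not depend on $\psi_0$. We use this for $\varphi=x$, $s$ and $\Theta_k(\theta)$, the last two extended smoothly from $\{|w|\le3/4\}$ with compact support. Choose $1\le n_3<n_4<\cdots$, independently of $\psi_0$, such that
$$\Lambda a(n_k)\le\delta_k,\qquad e^{t(n_k)-t(n_{k+1})}\le\delta_k,$$
and such that the event
\begin{equation}\label{errors}
|R_\varphi(n,m)|\le\delta_k\quad\text{for all }k\ge3,\ m>n\ge n_k,\ \varphi\in\{x,s,\Theta_k\}
\end{equation}
has conditional probability at least $1/2$ given $\F_{n_3}$. Finally, choose $\psi_0$ so that
\begin{equation}\label{slow}
t(n_{k+1})\,\psi_0\le\rho_k/4\quad\text{on }S_k,\quad k\ge3.
\end{equation}
Write $s(n),x''(n),w(n)$ for the coordinates of $x(n)$. The law of $x(n_3)$ has full support. So with positive probability both (\ref{errors}) and $|w(n_3)-w_3|\le\delta_3$ hold. We work on this event.

\emph{Step 3: the approach to $\Gamma$.} From time $n_k$ on, each step has length at most $2\delta_k$. The estimates below hold up to and including the first exit from $\{|w|\le1/2\}$, and they show that this exit never occurs. Summation by parts in the linear recursion for $x''$ gives
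$$|x''(m)|\le e^{t(n_k)-t(m)}|x''(n_k)|+\delta_k,\qquad m\ge n_k.$$
Hence $|x''(m)|\le\rho_k$ for all $k\ge3$ and $m\ge n_k$.

Let $\tau_3:=n_3$. For $k\ge4$ let $\tau_k$ be the first $n\ge n_3$ with $s(n)\le2^{-k}$. We claim that
$$n_k\le\tau_k<\infty,\qquad|s(\tau_k)-2^{-k}|\le\rho_k/4.$$
This is true for $k=3$. Assume it for $k$. As $\psi\ge0$, (\ref{errors}) gives $s(m)\le2^{-k}+\rho_k/2$ for all $m\ge\tau_k$. On $S_k$ we have $\psi=\psi_0$, so (\ref{errors}) and (\ref{slow}) give, by induction on $m$,
\begin{equation}\label{dwell}
s(m)\in S_k\quad\text{whenever }0\le t(m)-t(\tau_k)\le t(n_{k+1}).
\end{equation}
In particular $s(m)\ge2^{-k}-\rho_k$ for $n_3\le m\le n_{k+1}$, so $\tau_{k+1}>n_{k+1}$. Next, $\tau_{k+1}$ is finite because $\psi$ has a positive lower bound on $[2^{-k-1},1/2]$ and $\sum a(n)=\infty$. The step that ends at $\tau_{k+1}$ has length at most $2\delta_k=\rho_{k+1}/4$. This proves the claim, and it follows that $w(n)\to0$.

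\emph{Step 4: the limit curves.} Let $\alpha_k$ be the first $n\ge n_3$ with $s(n)\le2^{-k}+2\rho_k$, and let $\alpha_k'$ be the first with $s(n)<2^{-k}-2\rho_k$. By Step 3, $n_k\le\alpha_k\le\tau_k<\alpha_k'\le\alpha_{k+1}$. By (\ref{dwell}), $t(\alpha_k')-t(\alpha_k)\to\infty$. For $\alpha_k\le n<\alpha_k'$ we have $|s(n)-2^{-k}|\le3\rho_k$, hence $|w(n)-w_k|\le4\rho_k$. So (\ref{corrector}), together with (\ref{errors}) for $\Theta_k$, gives
\begin{equation}\label{mean}
\Big|\sum_{j=n}^{m-1}a(j)\big(1+u(x(j))-\lambda\big)\Big|\le\frac{2(t(m)-t(n))+4\pi}k+\delta_k,\qquad\alpha_k\le n<m\le\alpha_k'.
\end{equation}

The passages between these stretches are short. For $\alpha_k'\le n<\alpha_{k+1}$ we have $s(n)\in G_k$ and $\Delta(s(n))\ge7\delta_k$. Define the decreasing sequence
$$\tilde s(n):=s(\alpha_k')-\sum_{j=\alpha_k'}^{n-1}a(j)\psi(s(j)).$$
Every $s\in[\tilde s(n+1),\tilde s(n)]$ is within $2\delta_k$ of $s(n)$. So it lies in $G_k$ and satisfies $\Delta(s)^\beta\le2\psi(s(n))$. Therefore
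$$t(\alpha_{k+1})-t(\alpha_k')=\sum_{n=\alpha_k'}^{\alpha_{k+1}-1}\frac{\tilde s(n)-\tilde s(n+1)}{\psi(s(n))}\le2\int_{G_k}\Delta^{-\beta}\,ds\longrightarrow0.$$

Let $\omega(t):=1+u(x(n))$ on $[t(n),t(n+1))$. This function is bounded. By (\ref{mean}) and the last estimate, $\int_t^{t+T}\omega\to\lambda T$ as $t\to\infty$, for every $T>0$. So the translates of $\omega$ converge to the constant $\lambda$, weakly on bounded intervals. Since $w(n)\to0$, we have $h(x(n))=\omega(t(n))Jx(n)+o(1)$. Passing to the limit in (\ref{RM}), we see that every limit curve lies in $\Gamma$ and satisfies $X(t)-X(0)=\lambda\int_0^tJX(t')\,dt'$.
\end{proof}

\begin{remark}
The examples have positive probability, which is what is needed to rule out an almost sure statement. We do not claim that they have probability one. Two questions remain. For $\kappa>0$, sharpness of $p_\kappa$ has been shown only for $a(n)=1/(n+1)$, and we do not know whether other stepsizes permit a smaller exponent. For Gaussian noise of fixed variance, our example at $p=d-1$ is not required to be divergence free or a gradient, and we do not know the critical exponent within these two classes.
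\end{remark}

\end{document}
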